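\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\sym}[1]{\mathcal{S}^{#1}}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\mat}[1]{\begin{pmatrix}#1\end{pmatrix}}

\title{\bf The worst case size of solutions and infeasibility certificates\\ in semidefinite programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every infeasible semidefinite system
\begin{equation}\label{p}\tag{P}
A_i\bullet X=b_i\ \ (i=1,\dots,m),\qquad X\succeq 0
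\end{equation}
can be brought, by row operations and a congruence, to an echelon form in which its infeasibility is evident.
We determine how large this certificate must be. For bounded integer data and matrices of order $n$, the number of digits of its largest entry and the algebraic degree of its multipliers are both $2^{\Theta(n^2)}$ in the worst case.

The smallest solution of a feasible system can also have $2^{\Omega(n^2)}$ digits. This matches the upper bound known from real algebraic geometry, whereas Khachiyan's classical example has only $2^{\Theta(n)}$ digits. The lower bounds come from a way to carry out $\Omega(n^2)$ {\em consecutive} squarings inside a psd matrix of order $n$. The upper bound for certificates comes from reading all facial reduction steps off a single algebraic curve.

We also show that the $n^{O(m)}$ bound of Porkolab and Khachiyan is tight for systems with few variables, that arithmetic circuits of size $s$ fit into semidefinite systems of order $s^{1/2+o(1)}$, and that a spectrahedron of order $n$ can have $2^{\Omega(n^2)}$ vertices.
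\end{abstract}

\section{Introduction. The size of a certificate and the main results}

A linear system with integer data has a solution, or a Farkas certificate, with polynomially many digits. Semidefinite programs (SDPs) lack this property, and this is a basic obstacle to solving them exactly. The number of digits one may need sets the precision at which an approximate method can decide feasibility, and it bounds from below the running time of any method that prints a solution or a certificate.

We study systems \eqref{p} in which the $A_i$ are symmetric integer matrices of order $n\ge2$, and the $b_i$ are integers. Here $X\succeq0$ says that $X$ is symmetric positive semidefinite (psd), and $A\bullet X=\tr(AX)$. The standard source of large numbers is Khachiyan's example
\begin{equation}\label{khach}
x_1\ge 2,\qquad \mat{x_{j+1}&x_j\\ x_j&1}\succeq0\quad(j=1,\dots,n/2).
\end{equation}
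Each block forces $x_{j+1}\ge x_j^2$, so the last variable has at least $2^{n/2}$ binary digits. The general upper bound, however, is $2^{O(n^2)}$ digits.

One may expect \eqref{khach} to be close to the truth. Each squaring seems to need a row of its own, and facial reduction, which governs the known doubling phenomena in SDP, takes at most $n$ steps. We show that this expectation is wrong: a squaring needs only an {\em entry} of its own.

The certificates we measure are the elementary reformulations of Liu and Pataki \cite{LP}.

\begin{Definition}
Let $T=(t_{ij})$ and $V$ be invertible real matrices of order $m$ and $n$, and set
\[
A_i'=V^T\Bigl(\sum_j t_{ij}A_j\Bigr)V,\qquad b'=Tb.
\]
We call $(T,V)$ an {\em echelon certificate} of \eqref{p} if there are integers $k\ge0$, $r_1,\dots,r_k>0$ and $r_{k+1}\ge0$ such that
\begin{itemize}
\item[(1)] $b_1'=\dots=b_k'=0$ and $b'_{k+1}=-1$;
\item[(2)] for $i\le k+1$, deleting the first $r_1+\dots+r_{i-1}$ rows and columns of $A_i'$ leaves $\diag(I_{r_i},0)$.
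\end{itemize}
Its {\em size} is the maximum of $1$ and the absolute values of the entries of $T$, $V$ and $V^{-1}$. Its {\em degree} is the degree over $\Q$, possibly infinite, of the field generated by the entries of $T$.
\end{Definition}

By \cite[Theorem 1]{LP}, \eqref{p} is infeasible exactly when it has an echelon certificate. It has one with $k=0$ exactly when the Farkas system
\begin{equation}\label{alt}\tag{Alt}
A(y):=\sum_i y_iA_i\succeq0,\qquad b^Ty=-1
\end{equation}
is feasible. When both \eqref{p} and \eqref{alt} are infeasible, \eqref{p} is called {\em weakly infeasible}. All our logarithms are binary.

\begin{Theorem}\label{lower}
For every integer $q\ge10$ there are three explicit systems \eqref{p}, each of order at most $8q$ and with integer data of absolute value at most $68$, with the following properties.
\begin{itemize}
\item[(1)] The first is feasible, and each of its solutions has an entry at least $2^{2^{q^2}}$.
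\item[(2)] The second is infeasible. Its system \eqref{alt} has a solution with $A(y)\succ0$, and each solution of \eqref{alt} has a component at least $2^{2^{q^2}}$. Each echelon certificate, with any $k$, has
\[
\log(\mathrm{size})\ge 2^{q^2-8q-4}.
\]
\item[(3)] The third is weakly infeasible, and each of its echelon certificates has degree at least $2^{q^2}$.
\end{itemize}
\end{Theorem}

\begin{Theorem}\label{upper}
If \eqref{p} is infeasible and its data have at most $L$ bits each, then it has an echelon certificate with
\[
\log(\mathrm{size})\le L\,2^{O(n^2)}\qquad\text{and}\qquad \mathrm{degree}\le 2^{O(n^2)}.
\]
\end{Theorem}

So both quantities are determined, up to the constant in the exponent. To show how certificates are forced to be large, we begin with a simple lemma: a system that is almost feasible has no small certificate. It is the argument of \cite{LP} for the validity of a certificate, with errors tracked as in Sturm's error bound \cite{Sturm}. We write $\|\cdot\|_2$ for the spectral norm.

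\begin{Lemma}\label{robust}
Suppose that the data of \eqref{p} are at most $a$ in absolute value, where $a\ge2$, and that \eqref{p} has an echelon certificate of size $\kappa$. Let $B=amn^4\kappa^3$. If $X\succeq0$, $\|X\|_2\le2$, and $|A_i\bullet X-b_i|\le\eps\le1$ for all $i$, then
\[
B^6\,\eps^{2^{-(n+1)}}\ge1 .
\]
\end{Lemma}

\begin{proof}
The matrix $X'=V^{-1}XV^{-T}$ is psd and its entries are at most $B$ in absolute value. The absolute values of the entries of each $A_i'$ sum to at most $B$, and $|A_i'\bullet X'-b_i'|\le B\eps$.

Let $\eta_i=B^6\eps^{2^{-i}}$, a nondecreasing sequence. Suppose that $i\le k+1$ and the first $r_1+\dots+r_{i-1}$ diagonal entries of $X'$ are at most $\eta_{i-1}$; for $i=1$ this is vacuous. Then all entries in these rows and columns are at most $\sqrt{B\eta_{i-1}}$ in absolute value. So the sum of the next $r_i$ diagonal entries is at most
\[
b_i'+B\eps+B\sqrt{B\eta_{i-1}}\ \le\ b_i'+B^3\sqrt{\eta_{i-1}}\ =\ b_i'+\eta_i .
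\]
For $i\le k$ this continues the induction. For $i=k+1$ it gives $0\le-1+\eta_{k+1}$. Since $k\le n$, we are done.
\end{proof}

We next place our results in the literature. Example \eqref{khach} is recorded by Ramana \cite{Ramana} and by Porkolab and Khachiyan \cite{PK}. The latter proved that a feasible linear matrix inequality of order $n$, with $m$ variables and $L$ bit data, has a solution whose norm has logarithm at most $L\,n^{O(\min\{m,n^2\})}$. Standard estimates for quadratic equations give $L\,2^{O(n^2)}$; see Remark \ref{solutions}. Recent explicit bounds are in \cite{EITT}. O'Donnell \cite{OD} and Raghavendra and Weitz \cite{RW} found Khachiyan type growth in sums of squares proofs. Pataki and Touzov \cite{PT} showed that such growth is common: facial reduction reveals a chain of at most $n$ variables, each bounded from below by a multiple of a power of the next, with exponents at most $2$. We know of no earlier system of order $n$ with bounded data that needs more than $2^{O(n\log n)}$ digits.

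Scheiderer \cite{Sch} gave rational spectrahedra without rational points, and Naldi and Sinn \cite{NS} studied the rationality of infeasibility certificates. The optimal solutions of generic SDPs can have degree $2^{\Omega(n^2)}$, see \cite{NRS,FS}. Thus the order of growth in Theorem \ref{lower}(3) is to be expected, and its point is to hold for explicit bounded data and for every certificate. High degree alone does not produce large numbers, so these results do not give parts (1) and (2).

Facial reduction \cite{BW,WM,LP} finds a certificate by solving up to $n+1$ SDPs in turn, each defined over the field generated by the earlier solutions. Bounding these one by one gives $2^{O(n^3)}$ in place of the $2^{O(n^2)}$ of Theorem \ref{upper}. We avoid this tower of fields by using the Puiseux expansion of one curve. Basu and Mohammad-Nezhad \cite{BM} used quantifier elimination and Puiseux series in a similar way to bound the degree and the convergence rate of the central path.

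Our lower bounds borrow two ideas. The arrangement in Lemma \ref{pack} is a relative of Strassen's degeneration of matrix multiplication to $\Omega(n^2)$ independent products \cite{Strassen}. Here the products feed one another, and repeated squaring supplies the small parameters that a degeneration would need. Lemma \ref{exact} rests on the exactness of the SDP relaxation of a quadratic problem whose Lagrangian is strictly convex, as in \cite{CAPT}.

Section \ref{sec-lower} proves Theorem \ref{lower}, and Section \ref{sec-upper} proves Theorem \ref{upper}. Section \ref{sec-disc} treats systems with few variables, arithmetic circuits, and vertices of spectrahedra.

We write $\sym{r}$ for the symmetric matrices of order $r$, and $\|\cdot\|$ for the Euclidean or Frobenius norm. For rectangular matrices $F\bullet U=\tr(F^TU)$, and $\Psi^*$ is the adjoint of a linear map $\Psi$. A system in several psd matrices is put in the form \eqref{p} by making them the diagonal blocks of one psd matrix, whose other blocks appear in no equation. We need two known facts.

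\begin{Lemma}\label{farkas}
If \eqref{p} is infeasible, then for every $\eps>0$ there is $y$ with $A(y)+\eps I\succ0$ and $b^Ty=-1$.
\end{Lemma}

\begin{proof}
Separate $b$ strictly from the compact convex set $\{(A_i\bullet X)_i: X\succeq0,\ \tr X\le1/\eps\}$. We obtain $y$ with $b^Ty<\min\{0,\lambda_{\min}(A(y))/\eps\}$, and we scale it to have $b^Ty=-1$.
\end{proof}

\begin{Lemma}[{\cite[Theorem 14.16]{BPR}}]\label{qe}
Let a subset of $\R^\ell\times\R^p$, where $\ell\le2$, be defined by polynomial equations and inequalities of degree at most $2$, whose coefficients are integers of at most $\tau$ bits. Then its projection to $\R^\ell$ is defined by a quantifier free formula whose polynomials have degree $2^{O(p)}$ and integer coefficients of $\tau2^{O(p)}$ bits.
\end{Lemma}

\section{Systems with only large solutions and certificates}\label{sec-lower}

We first show that a semidefinite system can pin down a small solution of a quadratic matrix equation. Let $F_0\in\R^{r\times c}$, and let $\Psi:\sym{r}\to\R^{r\times c}$ be linear. Consider the constraints
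\begin{align}
X&=\mat{I_c&F^T\\F&G}\succeq0, & F&=F_0+\Psi(G),\label{sx}\\
Y&=\mat{W&-U^T\\-U&Z}\succeq0, & Z&=I_r+2\Psi^*(U),\label{sy}
\end{align}
on two matrices of order $r+c$, and define the linear function
\[
\gap(X,Y)=\tr G+\tr W-2F_0\bullet U .
\]

\begin{Lemma}\label{exact}
Suppose that $\|\Psi(G)\|\le\|G\|$ for all $G$, and that $\bar F$ satisfies
\[
\bar F=F_0+\Psi(\bar F\bar F^T),\qquad \|\bar F\|\le1/8 .
\]
Let $\bar X$ be the solution of \eqref{sx} with $F=\bar F$ and $G=\bar F\bar F^T$. Then the following hold.
\begin{itemize}
\item[(1)] All solutions of \eqref{sx} and \eqref{sy} have $\gap(X,Y)=X\bullet Y\ge0$.
\item[(2)] There is a solution $\bar Y$ of \eqref{sy} with $\bar X\bullet\bar Y=0$, and $\|\bar X\|_2,\|\bar Y\|_2\le2$.
\item[(3)] If $\hat X\succeq0$ has upper left block $\mu I_c$ and $\hat X\bullet\bar Y=0$, then $\hat X=\mu\bar X$.
\item[(4)] All solutions of \eqref{sx} and \eqref{sy} with $\gap(X,Y)=0$ have $X=\bar X$.
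\end{itemize}
\end{Lemma}

\begin{proof}
We have $X\bullet Y=\tr W-2U\bullet F+Z\bullet G$. Substituting for $F$ and $Z$ proves (1).

Since $\|2\Psi^*(Z\bar F)\|_2\le2\|Z\|_2\|\bar F\|\le\|Z\|_2/4$, the map $Z\mapsto I+2\Psi^*(Z\bar F)$ is a contraction of $\sym{r}$. Its fixed point $\bar Z$ satisfies $\|\bar Z\|_2\le4/3$ and $\|\bar Z-I\|_2\le1/3$, so $\bar Z\succ0$. We have
\[
\bar X=\mat{I\\ \bar F}\mat{I&\bar F^T},\qquad\text{and we set}\qquad
\bar Y=\mat{-\bar F^T\\ I}\bar Z\mat{-\bar F&I}.
\]
Then $\bar Y$ solves \eqref{sy} with $U=\bar Z\bar F$, and $\bar Y\bar X=0$. Both spectral norms are at most $\frac43(1+\frac1{64})<2$. This proves (2).

In (3) the range of $\hat X$ lies in the kernel of $\bar Y$, which is the range of $\bar X$. So
\[
\hat X=\mat{I\\ \bar F}M\mat{I&\bar F^T}
\]
for some $M$, and comparing upper left blocks gives $M=\mu I$.

For (4), linearity gives $\gap(X,\bar Y)+\gap(\bar X,Y)=\gap(X,Y)+\gap(\bar X,\bar Y)=0$. Hence $X\bullet\bar Y=0$ by (1), and (3) applies.
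\end{proof}

We next arrange $q^2$ squares in the product $FF^T$, where $F$ has only $2q$ rows. Let $N=q^2$. We number the pairs $(i,k)\in\{1,\dots,q\}^2$ in lexicographic order by $s=1,\dots,N$, and denote the components of $x\in\R^N$ by either $x_s$ or $x_{i,k}$.

The matrix $F(x)$ has rows $1,\dots,2q$ and columns $-(q-1),\dots,q-1$. We place $x_{i,k}$ in column $i-k$ twice: in row $i$ and in row $q+k$. All other entries are zero. No position is used twice, so $\|F(x)\|^2=2\|x\|^2$. For $G\in\sym{2q}$ and $s=(i,k)$ we let
\[
G_s=G_{i,\,q+k},\qquad Q_s(x)=\bigl(F(x)F(x)^T\bigr)_s .
\]

\begin{Lemma}\label{pack}
For every $s$ we have
\[
Q_s(x)=x_s^2+\sum_{(u,v)\in E_s}x_ux_v ,
\]
where each pair in $E_s$ satisfies $u<s<v$, and different pairs have different $u$. In particular $Q_N(x)=x_N^2$.
\end{Lemma}

\begin{proof}
Let $s=(i,k)$. In column $i-k+d$, row $i$ contains $x_{i,k-d}$ and row $q+k$ contains $x_{i+d,k}$, where variables with an index out of range are zero. So
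\[
Q_s(x)=\sum_d x_{i,k-d}\,x_{i+d,k}.
\]
The term $d=0$ is $x_s^2$. If $d>0$, then $(i,k-d)$ precedes $s$ and $(i+d,k)$ follows $s$. If $d<0$, the roles are exchanged. The preceding pairs are different for different $d$.
\end{proof}

\begin{Example}
For $q=2$ we have
\[
F(x)=\mat{x_2&x_1&0\\0&x_4&x_3\\0&x_1&x_3\\x_2&x_4&0},\qquad
\mat{Q_1&Q_2\\Q_3&Q_4}=\mat{x_1^2&x_2^2+x_1x_4\\x_3^2+x_1x_4&x_4^2}.
\]
The entry $Q_2$ is not a pure square. But its unwanted term contains the later variable $x_4$. When each variable is roughly the square of the previous one, and $x_1$ is small, this term is negligible beside $x_2^2$.
\end{Example}

We now feed each $Q_s$ into the next variable:
\begin{equation}\label{chain}
x_1=\tfrac1{17}+\tfrac12Q_N(x),\qquad x_{s+1}=Q_s(x)\quad(s=1,\dots,N-1).
\end{equation}
The term $\frac12Q_N$ is needed only for the bound on the degree. We compare the solution with the sequence
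\begin{equation}\label{w}
w_s=\tfrac12\,8^{-2^{s-1}},\qquad\text{for which}\qquad w_1=\tfrac1{16},\quad w_{s+1}=2w_s^2\le\tfrac18w_s,\quad \sum_sw_s\le\tfrac1{14}.
\end{equation}

\begin{Lemma}\label{solution}
System \eqref{chain} has a solution $\bar x$ with $0<\bar x_s\le w_s$ for all $s$. Every subfield of $\R$ containing the components of $\bar x$ has degree at least $2^N$ over $\Q$.
\end{Lemma}

\begin{proof}
Let $0\le x\le w$. For $s<N$, Lemma \ref{pack} gives
\[
0\le Q_s(x)\le w_s^2+w_{s+1}\sum_uw_u\le\bigl(\tfrac12+\tfrac1{14}\bigr)w_{s+1}\le w_{s+1}.
\]
Also $\frac1{17}+\frac12x_N^2\le\frac1{17}+\frac1{512}\le w_1$. Thus the right hand side of \eqref{chain} maps this box into itself, and by Brouwer's theorem it has a fixed point $\bar x$. Since $\bar x_1\ge1/17$ and $\bar x_{s+1}\ge\bar x_s^2$, all components are positive.

Suppose that a number field of degree $D$ contains them. Extend the $2$-adic valuation to a valuation $\nu$ of this field, with $\nu(2)=1$. Its values on nonzero elements lie in $\frac1e\mathbb{Z}$, where the ramification index $e$ is at most $D$.

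We claim that $\alpha=\min_s\nu(\bar x_s)$ is positive. Suppose $\alpha\le0$, and let $s$ be the last index with $\nu(\bar x_s)=\alpha$. By Lemma \ref{pack} all cross terms of $Q_s(\bar x)$ have valuation greater than $2\alpha$, so $\nu(Q_s(\bar x))=2\alpha$. If $s<N$, this contradicts $\nu(\bar x_{s+1})>\alpha\ge2\alpha$. If $s=N$, it contradicts $\nu(2(\bar x_1-\frac1{17}))\ge1+\alpha>2\alpha$. The claim follows.

Therefore $\nu(\bar x_1-\frac1{17})=0$, and the first equation gives $\nu(\bar x_N)=1/2$. Suppose that $\nu(\bar x_v)=2^{v-N-1}$ for all $v>s$. Then every cross term in $\bar x_{s+1}=Q_s(\bar x)$ has valuation greater than $\nu(\bar x_{s+1})$, so $2\nu(\bar x_s)=\nu(\bar x_{s+1})$. By induction $\nu(\bar x_1)=2^{-N}$, and hence $D\ge e\ge2^N$.
\end{proof}

To combine the lemmas, we take $r=2q$, $c=2q-1$, and
\[
F_0=F(\tfrac1{17},0,\dots,0),\qquad \Psi(G)=F(\tfrac12G_N,\,G_1,\dots,G_{N-1}),\qquad \bar F=F(\bar x).
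\]
Each $G_s$ occurs twice in $G$, so $\|\Psi(G)\|^2\le2\sum_sG_s^2\le\|G\|^2$. System \eqref{chain} says that $\bar F=F_0+\Psi(\bar F\bar F^T)$, and $\|\bar F\|\le\sqrt2/14<1/8$. So Lemma \ref{exact} applies. We denote by $\xi(X)$ the entry of the block $F$ in row $q$ and column $0$. Thus $\xi(\bar X)=\bar x_N$, and by \eqref{w}
\begin{equation}\label{tiny}
0<68\,\bar x_N\le2^{-2^N}.
\end{equation}

All three of our systems contain \eqref{sx} and \eqref{sy}, which have total order $8q-2$. Two of them also contain a psd matrix $H=(h_{ij})$ of order $2$. Written entry by entry, their data are multiples of $1/68$ of absolute value at most $1$. We multiply all equations by $68$ to obtain integer data.

Let us record the linear combinations of the equations in \eqref{sx} and \eqref{sy}, including those that fix the upper left block of $X$, plus $\mu$ times the function $\gap$. Collecting terms, their left hand sides are exactly the functions $\hat Y\bullet X+\hat X\bullet Y$ with
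\begin{equation}\label{comb}
\hat Y=\mat{W'&-U'^T\\-U'&\mu I+2\Psi^*(U')},\qquad
\hat X=\mat{\mu I&F'^T\\F'&G'},\qquad F'=\mu F_0+\Psi(G'),
\end{equation}
where $W'\in\sym{c}$, $U'\in\R^{r\times c}$ and $G'\in\sym{r}$ are arbitrary. Since $\Psi(I)=0$ and $\|F_0\|<1$, the matrices
\[
X^\circ=\mat{I&F_0^T\\F_0&I},\qquad Y^\circ=I
\]
are positive definite solutions of \eqref{sx} and \eqref{sy}.

\begin{proof}[Proof of (1) in Theorem \ref{lower}]
We add to \eqref{sx} and \eqref{sy} the constraints
\[
\gap(X,Y)=0,\qquad h_{11}=\xi(X),\qquad h_{12}=1,\qquad H\succeq0 .
\]
By Lemma \ref{exact} and $\bar x_N>0$ the system is feasible, and all solutions have $h_{11}=\bar x_N$. Hence $h_{22}\ge1/\bar x_N\ge2^{2^N}$.
\end{proof}

\begin{proof}[Proof of (2) in Theorem \ref{lower}]
We add to \eqref{sx} and \eqref{sy} the equations
\[
\gap(X,Y)=0,\qquad \xi(X)=0 ,
\]
and list the second one last. The system has $n=8q-2$ and $m=8q^2-2q+2\le n^2$. It is infeasible by Lemma \ref{exact}(4).

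Choosing $\mu=1$, $W'=I$, $U'=0$, $G'=I$ in \eqref{comb} gives the combination $\diag(Y^\circ,X^\circ)\succ0$. So there is $y^\circ$ with $A(y^\circ)\succeq I$. If $y$ is as in Lemma \ref{farkas}, then $A(y+\eps y^\circ)\succ0$, and $b^T(y+\eps y^\circ)<0$ for small $\eps$. After scaling we obtain a strictly feasible solution of \eqref{alt}.

The psd matrix $S=\diag(\bar X,\bar Y)$ satisfies all equations except the last, where its residual is $68\bar x_N$. Hence any solution of \eqref{alt} has
\[
0\le A(y)\bullet S=-1+68\,\bar x_N\,y_m ,
\]
so $y_m\ge2^{2^N}$ by \eqref{tiny}.

Finally, let $\kappa$ be the size of an echelon certificate. Lemma \ref{robust}, applied to $S$ with $\eps=2^{-2^N}$, yields
\[
\log(68n^6)+3\log\kappa\ \ge\ \tfrac16\,2^{N-n-1}\ \ge\ 2^{q^2-8q-2}.
\]
For $q\ge10$ the first term is less than a quarter of the right hand side. Thus $\log\kappa\ge2^{q^2-8q-4}$.
\end{proof}

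\begin{proof}[Proof of (3) in Theorem \ref{lower}]
We add to \eqref{sx} and \eqref{sy} the constraints
\[
\gap(X,Y)+h_{11}=0,\qquad h_{12}=1,\qquad H\succeq0 .
\]
By Lemma \ref{exact}(1) a solution would have $h_{11}=0$, which contradicts $h_{12}=1$. So the system is infeasible.

Consider any $y$ such that
\begin{equation}\label{first}
A(y)\succeq0,\qquad b^Ty\le0,\qquad (A(y),b^Ty)\ne0 .
\end{equation}
Both a solution of \eqref{alt} and the first row of $T$ in an echelon certificate would satisfy \eqref{first}. As $h_{22}$ occurs in no equation, the corresponding diagonal entry of $A(y)$ is zero. So the multiplier of the equation $h_{12}=1$ is zero. The first two diagonal blocks of $A(y)$ are psd matrices $\hat Y$ and $\hat X$ as in \eqref{comb}, with $\mu\ge0$.

If $\mu=0$, then $\diag(X^\circ,Y^\circ,0)$ satisfies every equation with a nonzero multiplier. So $\hat Y\bullet X^\circ+\hat X\bullet Y^\circ=b^Ty\le0$. This forces $A(y)=0$ and $b^Ty=0$, contrary to \eqref{first}. Therefore $\mu>0$.

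The matrix $\diag(\bar X,\bar Y,0)$ satisfies every equation other than $h_{12}=1$, so
\[
\hat Y\bullet\bar X+\hat X\bullet\bar Y=b^Ty\le0 .
\]
Both terms on the left are nonnegative. Hence $b^Ty=0$, which proves weak infeasibility, and $\hat X\bullet\bar Y=0$. By Lemma \ref{exact}(3), $\hat X=\mu\bar X$. The entries of $\hat X$, among them $\mu$ and all $\mu\bar x_s$, are integer combinations of the $y_i$. So the field generated by $y$ contains all $\bar x_s$, and Lemma \ref{solution} completes the proof.
\end{proof}

\section{Certificates of optimal size}\label{sec-upper}

In this section $h(\alpha)$ denotes the absolute logarithmic height of an algebraic number $\alpha$. We use its standard properties \cite[Chapter 1]{BG}:
\begin{itemize}
\item[(H1)] A root of a nonzero integer polynomial with $\tau$ bit coefficients has height at most $\tau+1$.
\item[(H2)] If $g$ is an integer polynomial of degree $d$, and the absolute values of its coefficients sum to $\Lambda\ge1$, then $h(g(\alpha_1,\dots,\alpha_p))\le\log\Lambda+d\sum_jh(\alpha_j)$. Also $h(1/\alpha)=h(\alpha)$ for $\alpha\neq0$.
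\item[(H3)] If $\alpha\ne0$ has degree at most $D$, then $\bigl|\log|\alpha|\bigr|\le Dh(\alpha)$.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{upper}]
We may keep only a maximal linearly independent subset of the pairs $(A_i,b_i)$, since a certificate of this subsystem extends to \eqref{p} by adding an identity block to $T$. So we assume $m=O(n^2)$.

\medskip\noindent{\bf Step 1: the curve.}
For $\eps>0$ let $y(\eps)$ minimize
\[
\tfrac12\|y\|^2-\ln\det(A(y)+\eps I)\qquad\text{subject to}\qquad A(y)+\eps I\succ0,\quad b^Ty=-1 .
\]
The domain is nonempty by Lemma \ref{farkas}. The objective is strictly convex, and tends to infinity at the boundary and as $\|y\|\to\infty$. So $y(\eps)$ exists, and it is the only $y$ for which the quadratic system
\begin{equation}\label{kkt}
b^Ty=-1,\qquad X(A(y)+\eps I)=I,\qquad X=RR^T,\qquad y_i=A_i\bullet X+\lambda b_i\quad(i=1,\dots,m)
\end{equation}
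has a real solution $(X,R,\lambda)$. There are $O(n^2)$ unknowns.

For $\gamma\in\mathbb{Z}^m$, add $\eps>0$ and $z=\gamma^Ty$ to \eqref{kkt}, and project to the $(\eps,z)$ plane by Lemma \ref{qe}. The projection is the graph of a function, so it has no interior. Therefore some nonzero polynomial in its description vanishes at $(\eps,\gamma^Ty(\eps))$ for all small $\eps>0$. Thus there is a number $D=2^{O(n^2)}$, which we take to be at least $\max\{m,n\}$, such that
\begin{itemize}
\item for every $\gamma$, the function $\gamma^Ty(\eps)$ is a root of a nonzero integer polynomial in $(\eps,z)$ of degree at most $D$;
\item when $\gamma$ is a unit vector, the coefficients of this polynomial have at most $LD$ bits.
\end{itemize}
Consequently, for small $\eps$ we have a convergent Puiseux expansion
\begin{equation}\label{puiseux}
y(\eps)=\sum_\alpha y_\alpha\,\eps^\alpha
\end{equation}
whose coefficient vectors $y_\alpha$ have real algebraic components. In each component the exponents are at least $-D$, and have a common denominator at most $D$.

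\medskip\noindent{\bf Step 2: the certificate.}
Since $b^Ty(\eps)=-1$, we have $b^Ty_0=-1$, and $b^Ty_\alpha=0$ for $\alpha\ne0$. We go through the finitely many exponents $\alpha\le0$ of \eqref{puiseux} in increasing order. We maintain a subspace $K$, at first $\R^n$, on which the quadratic forms $A(y_\beta)$ vanish for all earlier exponents $\beta$.

When we reach $\alpha$, every $v\in K$ satisfies
\[
0\le v^T\bigl(A(y(\eps))+\eps I\bigr)v=\eps^\alpha\bigl(v^TA(y_\alpha)v+o(1)\bigr).
\]
So the form $A(y_\alpha)$ is psd on $K$. If it is nonzero on $K$, or if $\alpha=0$, we record $y_\alpha$, and replace $K$ by the subspace of $K$ on which the form vanishes.

Let $y^1,\dots,y^{k+1}$ be the recorded vectors, so $y^{k+1}=y_0$. Let $\R^n=K_0\supseteq K_1\supseteq\dots\supseteq K_{k+1}$ be the subspaces, and $r_i=\dim K_{i-1}-\dim K_i$. Then $r_1,\dots,r_k>0$, so $k\le n$. Let $\Pi_i$ be the orthogonal projection on $K_i$, and
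\[
M_i=\Pi_{i-1}A(y^i)\Pi_{i-1}\succeq0 .
\]
The range of $M_i$ is $K_{i-1}\cap K_i^\perp$.

For $i=1,\dots,k+1$ in turn, take orthonormal eigenvectors of $M_i$ for its $r_i$ positive eigenvalues, and divide each by the square root of its eigenvalue. These vectors, followed by an orthonormal basis of $K_{k+1}$, are the columns of $V$. The columns after the first $r_1+\dots+r_{i-1}$ form a basis of $K_{i-1}$, in which the form $A(y^i)$ has matrix $\diag(I_{r_i},0)$.

This structure shows that $y^1,\dots,y^k$ are linearly independent. They are orthogonal to $b$, while $y^{k+1}$ is not. So we can take $y^1,\dots,y^{k+1}$ as the first rows of an invertible $T$, whose other rows are unit vectors. Then $(T,V)$ is an echelon certificate.

\medskip\noindent{\bf Step 3: the degree.}
By the primitive element theorem, the field generated over $\Q(\eps)$ by the components of $y(\eps)$ is generated by one series $z=\gamma^Ty(\eps)$ with $\gamma\in\mathbb{Z}^m$. An automorphism of the field of algebraic numbers acts on the coefficients of Puiseux series and fixes $\Q(\eps)$. By Step 1 it sends $z$ to one of at most $D$ series. The image of $z$ determines the image of $y(\eps)$, and so of every $y_\alpha$.

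Hence the field $E$ generated by the components of {\em all} the $y_\alpha$ has at most $D$ embeddings in $\mathbb{C}$. Thus $[E:\Q]\le D$, and our certificate has degree at most $D$.

\medskip\noindent{\bf Step 4: the height of the multipliers.}
We claim that for $\alpha\le0$ the components of $y_\alpha$ have height at most $LD^{O(1)}$. Call an integer polynomial {\em moderate} if it has degree $D^{O(1)}$ and coefficients of $LD^{O(1)}$ bits. For polynomials in at most three variables, factors and resultants of moderate polynomials are moderate, by Gelfond's inequality \cite[Section 1.6]{BG} and by expanding the Sylvester determinant.

Fix a component $z(\eps)$ of $y(\eps)$, let $e\le D$ be the common denominator of its exponents, and put
\[
f(t)=t^{eD}z(t^e).
\]
This is a convergent power series, and the numbers in question are among the $f^{(j)}(0)/j!$ with $j\le D^2$. By Step 1, $g(t,f(t))=0$ for a nonzero moderate polynomial $g(t,z)$, which we take to be irreducible. Then $g_z(t,f(t))$ is not identically zero, and implicit differentiation gives
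\[
f^{(j)}=\frac{P_j(t,f)}{g_z(t,f)^{2j}},
\]
where $P_0=z$ and
\[
P_{j+1}=\bigl((P_j)_t\,g_z-(P_j)_z\,g_t\bigr)g_z-2jP_j\,\bigl(g_{zt}g_z-g_{zz}g_t\bigr).
\]
Each step adds $D^{O(1)}$ to the degree and $LD^{O(1)}$ to the number of bits. So $P_j$ is moderate for $j\le D^2$, and so is
\[
\rho(t,u)=\operatorname{Res}_z\bigl(g,\ j!\,g_z^{2j}\,u-P_j\bigr).
\]
This resultant is nonzero, because $g$ is irreducible and does not divide $g_z$. It vanishes when $u=f^{(j)}(t)/j!$. Divide $\rho$ by the highest power of $t$ that divides it, and set $t=0$. We obtain a nonzero moderate polynomial with root $f^{(j)}(0)/j!$, and (H1) proves the claim.

\medskip\noindent{\bf Step 5: the size.}
By Steps 3 and 4 and (H3), the entries of $T$, and hence the eigenvalues of the $M_i$, are at most $2^{LD^{O(1)}}$ in absolute value. Since $V$ is an orthogonal matrix times a diagonal one, it only remains to bound the positive eigenvalues of the $M_i$ from below.

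The subspace $K_i$ is the kernel of the symmetric matrix $C_i=M_i+I-\Pi_{i-1}$. Write its characteristic polynomial as $\lambda^d\chi(\lambda)$ with $\chi(0)\ne0$. Then
\[
\Pi_i=\chi(C_i)/\chi(0).
\]
So each entry of $\Pi_i$ is a quotient of integer polynomials in the entries of $C_i$, of degree at most $n$, whose coefficients sum in absolute value to at most $n^{O(n)}$. By induction, all entries of $\Pi_i$ and $M_i$ lie in $E$. By (H2), the largest height $h_i$ of an entry of $\Pi_i$ satisfies
\[
h_0=0,\qquad h_i\le n^{O(1)}\bigl(h_{i-1}+LD^{O(1)}\bigr).
\]
As $i\le n+1$, we get $h_i\le n^{O(n)}LD^{O(1)}=L\,2^{O(n^2)}$.

The product of the positive eigenvalues of $M_i$ is, up to sign, a nonzero coefficient of its characteristic polynomial. So it is a nonzero element of $E$ of height $L\,2^{O(n^2)}$, and by (H3) it is at least $2^{-L2^{O(n^2)}}$. Together with the upper bound on the eigenvalues, this gives a lower bound of the same form on each positive eigenvalue. The bounds on $V$ and $V^{-1}$ follow.
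\end{proof}

\section{Discussion}\label{sec-disc}

We start with the sharpness of the bound on solutions, and with the role of facial reduction.

\begin{Remark}\label{solutions}
Suppose that \eqref{p} is feasible, with $L$ bit data. Substitute $X=RR^T$, add the inequality $\|R\|^2\le\rho$, and project to $\rho$ by Lemma \ref{qe}. The smallest feasible $\rho$ is a root of a nonzero integer polynomial with coefficients of $L\,2^{O(n^2)}$ bits. So there is a solution with trace at most $2^{L2^{O(n^2)}}$. This is the known upper bound, and Theorem \ref{lower}(1) shows that it is tight.

The inverse of a rational matrix has polynomial bit length. So Theorem \ref{lower}(2) also shows that a rational certificate $(T,V)$ written in binary can need $2^{\Omega(n^2)}$ bits. Any algorithm that prints solutions or certificates in binary needs this much time on inputs of length polynomial in $n$.
\end{Remark}

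\begin{Remark}
The large numbers do not come from long facial reduction sequences. The system in Theorem \ref{lower}(2) has a certificate with $k=0$. The system in Theorem \ref{lower}(1) becomes strictly feasible after one facial reduction step. Indeed, by \eqref{comb} the psd matrix $\diag(\bar Y,\bar X,0)$ is a combination of its constraint matrices, with right hand side zero. Its kernel is the range of the solution $\diag(\bar X,\bar Y,H)$, when we choose $H\succ0$.
\end{Remark}

We turn to linear matrix inequalities with few variables. With $m$ variables, a chain like \eqref{khach} gives about $2^m$ digits, while the bound of \cite{PK} is $n^{O(m)}$. Again the upper bound is the right one.

\begin{Proposition}\label{few}
For all integers $\ell\ge1$ and $e\ge2$ there is a feasible linear matrix inequality with $m=2\ell+1$ variables, order $n=\ell(3e+2)+2$, and integer data bounded by an absolute constant, each of whose solutions has a component at least $2^{e^\ell}$. Hence for fixed $\delta>0$ and $3\le m\le n^{1-\delta}$, solutions can need $n^{\Omega(m)}$ digits.
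\end{Proposition}

\begin{proof}
Let $u_0,\dots,u_e$ be the unit vectors of $\R^{e+1}$. For scalars $x,z,y$ define
\begin{align*}
C&=\sum_{j=0}^{e-1}\bigl(z\,u_ju_j^T-x(u_ju_{j+1}^T+u_{j+1}u_j^T)+u_{j+1}u_{j+1}^T\bigr),\\
p&=zu_0-2xu_1+u_2,\qquad J=u_0u_2^T+u_2u_0^T-2u_1u_1^T,\\
\Gamma_e(x,z,y)&=16\,C+pu_e^T+u_ep^T-yJ .
\end{align*}
The matrix $\Gamma_e$ is affine in $(x,z,y)$. We claim that if $z=x^2$ and $|x|\le1/2$, then $\Gamma_e\succeq0$ exactly when $y=x^e$.

Let $v=(1,x,\dots,x^e)$. Then $Cv=0$, $p^Tv=0$ and $Jv=p$. So $\Gamma_ev=(x^e-y)p$ and $v^T\Gamma_ev=0$. If $\Gamma_e\succeq0$, this forces $\Gamma_ev=0$, so $y=x^e$.

Conversely, let $y=x^e$. Then $\Gamma_ev=0$, so it suffices to check the quadratic form on vectors $\zeta$ with $\zeta_0=0$. For these,
\[
\zeta^TC\zeta=\sum_j(\zeta_{j+1}-x\zeta_j)^2\ge\tfrac14\|\zeta\|^2 ,
\]
while $\|\Gamma_e-16C\|_2\le2\|p\|+2|y|<4$. This proves the claim.

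Now fix $x_0=1/2$ and $z_0=1/4$, and impose
\[
\Gamma_e(x_{j-1},z_{j-1},x_j)\succeq0,\quad \Gamma_{2e}(x_{j-1},z_{j-1},z_j)\succeq0\quad(j=1,\dots,\ell),\qquad \mat{x_\ell&1\\1&t}\succeq0 .
\]
By induction, the solutions are given by $x_j=2^{-e^j}$, $z_j=x_j^2$ and $t\ge2^{e^\ell}$. Multiplying by $4$ makes the data integral.
\end{proof}

Our next topic is the decision problem. In PosSLP \cite{ABKM} we are given a program that starts from $a_0=1$ and computes $a_1,\dots,a_s$, each as the sum, difference or product of two earlier values. We ask whether $a_s>0$. Tarasov and Vyalyi \cite{TV} reduced this problem to semidefinite feasibility, spending at least one row on each operation. Lemma \ref{exact} lets us spend far less. Since we now need exact products, we replace Lemma \ref{pack} by the construction of Ruzsa and Szemer\'edi \cite{RS}.

\begin{Proposition}\label{slp}
An instance of PosSLP with $s$ operations reduces in polynomial time to the feasibility of a system \eqref{p} of order $\sqrt s\cdot2^{O(\sqrt{\log s})}$.
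\end{Proposition}

\begin{proof}
Let $M=3s$ and $\theta=1/(16M)$. We represent $a_j$ as $p_j/d_j$, starting with $p_0=d_0=\theta$. If $a_j$ is computed from $a_u$ and $a_v$, we set $d_j=\theta d_ud_v$, and
\[
p_j=\theta(p_ud_v\pm p_vd_u)\quad\text{if }a_j=a_u\pm a_v,\qquad p_j=\theta p_up_v\quad\text{if }a_j=a_ua_v .
\]
Then $0<d_j\le\theta$ and $|p_j|\le\theta$. We use at most $M$ products of two such numbers.

By Behrend's construction \cite{Behrend}, we can compute an integer $\ell=\sqrt s\cdot2^{O(\sqrt{\log s})}$ and a set $\Delta\subseteq\{1,\dots,\ell\}$ with no nontrivial three term arithmetic progression, such that $\ell|\Delta|\ge M$. Give each product its own pair $(i,\delta)\in\{1,\dots,\ell\}\times\Delta$. In a matrix $\bar F$ with $4\ell$ rows and $2\ell$ columns, place its two factors in column $i+\delta$, in rows $i$ and $\ell+i+2\delta$. No position is used twice, and we set the other entries to zero.

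If both of these rows have an occupied position in the same column, then $i+\delta'=i+2\delta-\delta''$ for some $\delta',\delta''\in\Delta$. This forces $\delta'=\delta''=\delta$. So each of our products is an entry of $\bar F\bar F^T$.

Every factor is either $\theta$, or $\theta$ times a signed sum of at most two products. These formulas, which we read off the program, define $F_0$ and $\Psi$ with $\bar F=F_0+\Psi(\bar F\bar F^T)$. We have $\|\Psi(G)\|\le2\theta\sqrt{2M}\,\|G\|\le\|G\|$ and $\|\bar F\|\le\theta\sqrt{2M}\le1/8$. Likewise $p_s=\pi(\bar F\bar F^T)$ for an explicit linear function $\pi$. By Lemma \ref{exact}, the system consisting of \eqref{sx}, \eqref{sy} and
\[
\gap(X,Y)=0,\qquad h_{11}=\pi(G),\qquad h_{12}=1,\qquad H\succeq0
\]
is feasible exactly when $p_s>0$. Its order is $12\ell+2$.
\end{proof}

\begin{Remark}
Suppose that, for some $0<\delta<2$, semidefinite feasibility could be decided in $2^{O(n^{2-\delta})}$ times a polynomial number of bit operations. By Proposition \ref{slp}, PosSLP could then be decided in time $2^{s^{1-\delta/2+o(1)}}$, although $a_s$ can have $2^{\Omega(s)}$ digits. This is only a conditional obstacle. Theorem \ref{lower} concerns solutions and certificates that are written out. It does not exclude succinct encodings, and it does not decide whether semidefinite feasibility is in NP. For a recent upper bound on the complexity class of this problem, see \cite{Meiburg}.
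\end{Remark}

Finally, Lemma \ref{pack} has a geometric consequence. A {\em vertex} of a convex set is a point whose normal cone is full dimensional. Fawzi and Safey El Din \cite{FS} bound the degree of the algebraic boundary of the polar of a spectrahedron of order $n$, and hence its number of vertices, by $2^{O(n^2)}$. They ask for an explicit spectrahedron for which this degree is $2^{\Omega(n^2)}$. Each vertex contributes a linear factor, so the following gives one.

\begin{Proposition}
With $w$ as in \eqref{w}, the compact spectrahedron of order $4q$
\[
\Bigl\{(x,G):\ \mat{I&F(x)^T\\F(x)&G}\succeq0,\quad \tr G\le1,\quad G_s=w_s^2\ \ (s=1,\dots,N)\Bigr\}
\]
has at least $2^{q^2}$ vertices.
\end{Proposition}

\begin{proof}
Put $x_s=w_s\sigma_s$. The equations $Q_s(x)=w_s^2$ become $\sigma_s^2+R_s(\sigma)=1$, where $R_s$ is a quadratic form that does not involve $\sigma_s$. By Lemma \ref{pack} and \eqref{w}, its coefficients are nonnegative and sum to at most $1/7$.

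For each of the $2^N$ choices of signs, the map $\sigma_s\mapsto\pm\sqrt{1-R_s(\sigma)}$ sends the box with these signs and $\frac12\le|\sigma_s|\le\frac32$ into itself. So each box contains a solution. In each row of the Jacobian at a solution, the diagonal entry is at least $1$ in absolute value, and the absolute values of the others sum to at most $3/7$. So the Jacobian is nonsingular.

Let $\tilde x$ be one of these solutions, and $\tilde F=F(\tilde x)$. Since $\|\tilde F\|<1$, the point $(\tilde x,\tilde F\tilde F^T)$ is in the spectrahedron. The affine map
\[
\Phi(x,G)=G-F(x)\tilde F^T-\tilde FF(x)^T+\tilde F\tilde F^T
=\bigl(G-F(x)F(x)^T\bigr)+\bigl(F(x)-\tilde F\bigr)\bigl(F(x)-\tilde F\bigr)^T
\]
vanishes at this point, and is psd on the spectrahedron. So the point minimizes $Z\bullet\Phi$ for every $Z\succeq0$.

On the affine space where $G_s=w_s^2$ for all $s$, we have $\Phi(x,G)_s=-\nabla Q_s(\tilde x)^T(x-\tilde x)$. As the Jacobian is nonsingular, $\Phi$ is injective on this space. Therefore the linear parts of the functions $Z\bullet\Phi$, with $Z\succeq0$, form a full dimensional cone, and the point is a vertex.
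\end{proof}

\section{Conclusion}

The growth of numbers in semidefinite programming is governed by the number of entries of the matrix, and not by its order. A psd matrix of order $n$ can carry out $\Omega(n^2)$ consecutive squarings. As a result, solutions and echelon certificates can need $2^{\Omega(n^2)}$ digits, even when facial reduction ends in one step. In the other direction, many facial reduction steps cost essentially no more than one: all of them can be carried out in a single number field of degree $2^{O(n^2)}$, with numbers of $L\,2^{O(n^2)}$ digits.

One range is left open. For linear matrix inequalities with $m$ variables and bounded data, the worst case number of digits is $n^{\Theta(m)}$ when $3\le m\le n^{1-\delta}$, and $2^{\Theta(n^2)}$ when $m$ is proportional to $n^2$. In between, Theorem \ref{lower}(2) with $q$ proportional to $\sqrt m$ gives $2^{\Omega(m)}$. This differs from the bound of \cite{PK} by a factor $\log n$ in the exponent.

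\end{document}
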